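# ANIL provably learns globally optimal nonlinear representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-agnostic meta-learning is believed to work because pretraining finds the features best suited to fast adaptation. This has been proved for linear networks, while guarantees for nonlinear networks rely on nearly frozen features, a single update of the features, or infinite width. This work analyzes the whole training of ANIL, with weight decay, on a nonlinear two-layer network with Hermite activations. The tasks are arbitrary noisy functions of a hidden $k$-dimensional projection of $d$-dimensional Gaussian inputs, subject to a diversity condition on their linear parts. With $d$ neurons and $d^{2+\varepsilon}$ tasks, each with as few as two samples, ANIL from random initialization attains, as $d\to\infty$, the global minimum of its objective over networks of all widths. The weights become low-rank, and one gradient step learns a new task with an error bound independent of $d$. The proof shows that ANIL first spreads its neurons over the whole hidden space, which removes the exponential width usually needed in mean-field arguments.

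## 1 Introduction

Meta-learning uses many small datasets to prepare a model for a task it has not seen. MAML (Finn et al., 2017) does so by minimizing the loss obtained after a gradient step on each task. Raghu et al. (2020) observed that this step mostly changes the last layer, and proposed ANIL, which adapts only that layer. The usual explanation is that pretraining has placed a good shared representation in the other layers.

This explanation is established for linear networks. Collins et al. (2022) prove that MAML and ANIL recover a shared subspace of known dimension. Yüksel, Boursier and Flammarion (2024), the starting point of this work, treat overparametrized networks with few samples per task, given infinitely many isotropic linear tasks. They show that first-order ANIL learns the subspace, unlearns its complement and reaches a global minimum. Their experiments suggest that part of this picture survives nonlinearity, which leads to the following question:

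<p align="center"><i>Does meta-training a nonlinear network find the best representation with polynomial resources?</i></p>

For nonlinear tasks, finding the subspace is not enough. The neurons must also be placed correctly inside it, which is a non-convex problem with no explicit solution.

Existing results stop short of this. In the kernel regime, MAML reaches zero training loss, but the features barely move (H. Wang et al., 2022). Collins et al. (2024) and Oko et al. (2024) recover the subspace for particular task families with one gradient step on the first layer. Kim and Suzuki (2024) prove saddle avoidance for a related in-context model, with infinite width and infinitely many samples per task. Mean-field theory (Chizat and Bach, 2018; Chizat, 2022) gives global optimality for general targets when the initial neurons cover the sphere, which takes exponentially many of them. Even for a single task, analyses of the full dynamics at polynomial width concern structured targets, such as single-index models (Mahankali et al., 2023) or orthogonal teachers (Li et al., 2020; Ren et al., 2025; Zhou et al., 2026).

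**Contributions.** Section 2 introduces a nonlinear version of the shared representation model. Section 3 shows that ANIL, with constant hyperparameters and without layer-wise training, reaches the global minimum with $d$ neurons and nearly $d^2$ tasks. These exponents do not depend on the hidden dimension, the degree of the activations or the task distribution. The tasks need not be isotropic, polynomial or generated by a network. To our knowledge, this is the first global optimality guarantee for model-agnostic meta-learning of nonlinear features at polynomial width. Section 3.1 derives consequences for new tasks, and Section 4 discusses the assumptions.

## 2 Problem setting

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

### 2.1 Data distribution

Let $B_\star\in\mathbb R^{d\times k}$ have orthonormal columns, and let $B_{\star,\perp}$ complete it to an orthogonal matrix. Inputs are $x\sim\mathcal N(0,I_d)$, with hidden coordinates $z=B_\star^\top x$. A task $\tau$ is a random conditional law of the label $y$ given $z$. Given $\tau$, samples are i.i.d. and $y$ depends on $x$ only through $z$. Let
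$$f_\tau(x)=\mathbb E[y\mid x,\tau],\qquad w_{\star,\tau}=\mathbb E[yz\mid\tau],\qquad \Sigma_\star=\mathbb E[w_{\star,\tau}w_{\star,\tau}^\top].$$

**Assumption 1 (task diversity).** The law of $(\tau,z,y)$ does not depend on $d$, the label has finite moments of all orders, and $\mu:=\lambda_{\min}(\Sigma_\star)>0$.

This covers both regression and classification. The nonlinear parts of the tasks are otherwise unrestricted.

### 2.2 ANIL algorithm

**Architecture.** Let $h_l$ be the orthonormal Hermite polynomials and fix a degree $p$. The basic network is
$$f_{B,w}(x)=w_0+\sum_{j=1}^n\sum_{l=1}^p w_{jl}\,|b_j|\,h_l(\theta_j^\top x),\qquad \theta_j=b_j/|b_j|.$$
The head $w$ thus selects a polynomial activation for each neuron, as in projection pursuit networks (Hwang et al., 1994). For $p=1$ this is the linear two-layer network, with a bias.

We also allow neurons to be grouped into *units* of a fixed size $\rho\ge1$. Let $\mathrm{He}_l(x)$ be the symmetric tensor with $\langle\chi^{\otimes l},\mathrm{He}_l(x)\rangle=h_l(\chi^\top x)$ for unit vectors $\chi$. For a matrix $\theta$ with $\rho$ columns, set
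$$\varphi[\theta](x)=\big(\rho^{(l-1)/2}(\theta^\top)^{\otimes l}\mathrm{He}_l(x)\big)_{1\le l\le p}.$$
With $b_j\in\mathbb R^{d\times\rho}$ and $B=[b_1,\dots,b_n]$, the general network and its kernel are
$$f_{B,w}(x)=w_0+\sum_j|b_j|\langle w_j,\varphi[\theta_j](x)\rangle,\qquad K_B(x,x')=\sum_j|b_j|^2\langle\varphi[\theta_j](x),\varphi[\theta_j](x')\rangle .$$
The basic network is the case $\rho=1$.

**Iterations.** The inner loop starts from $w=0$, as in Kao et al. (2022), and takes one gradient step on the square loss of $m$ samples. We set its step size to $1$, since another value only rescales the problem. The adapted predictor is
$$\hat f=\frac1m\sum_{i=1}^m y_i\big(1+K_B(\cdot,x_i)\big).\tag{1}$$
With weight decay $\lambda$, the objective is
$$\mathcal F(B)=\mathcal L(B)+\frac\lambda2|B|^2,\qquad \mathcal L(B)=\frac12\mathbb E\|\hat f-f_\tau\|_{L^2}^2 .$$
At each step, the outer loop draws $N$ fresh tasks with $m+1$ samples each. Let $\hat{\mathcal L}_t$ be the average of $\frac12(\hat f(x)-y)^2$ on the held-out samples. ANIL updates
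$$B_{t+1}=B_t-\beta\big(\nabla\hat{\mathcal L}_t(B_t)+\lambda B_t\big).\tag{2}$$

## 3 Learning an optimal representation

The benchmark is an oracle that knows $B_\star$ and has unlimited width. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{k\times\rho}$. For a finite nonnegative measure $\nu$ on $\mathbb B$, let
$$K_\nu(x,x')=\int\langle\varphi[v](z),\varphi[v](z')\rangle\,d\nu(v).$$
Let $F(\nu)$ be the objective with $K_\nu$ in place of $K_B$ and $\nu(\mathbb B)$ in place of $|B|^2$. Its minimum $F_\star$ does not depend on $d$.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $p,\rho,m\ge1$, $0<\lambda\le\mu/2$ and $\delta\in(0,1)$. For $d$ a multiple of $\rho$, let $O$ be a uniformly random $d\times d$ orthogonal matrix, and run (2) for $T$ steps with*
$$B_0=d^{-1/4}O,\qquad \beta=d^{-\delta},\qquad N\ge d^{2+\delta},\qquad \lambda^{-1}\log d\le\beta T\le\sqrt d .$$
*All minimizers $\nu$ of $F$ have the same kernel $K_\star$ and the same matrix $\Lambda_\star=\int vv^\top d\nu$, and $\Lambda_\star\succ0$. Every network $B$, of any width, satisfies $\mathcal F(B)\ge F_\star$. As $d\to\infty$, in probability,*
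$$\begin{gathered}\mathcal F(B_T)\to F_\star,\qquad \|K_{B_T}-K_\star\|_{L^2}\to0,\\ \|B_{\star,\perp}^\top B_T\|\to0,\qquad B_\star^\top B_TB_T^\top B_\star\to\Lambda_\star .\end{gathered}$$

The proof is in Appendix A and has two phases. Initially, each unit has an overlap of order $d^{-1/2}$ with the hidden subspace, so the units see almost none of the nonlinear landscape. In the first phase, ANIL multiplies all overlaps by a common $k\times k$ matrix. Strong directions grow first and saturate while the network is still nearly linear, which lets weak directions catch up. Weight decay then shrinks the orthogonal parts of the units, and the cloud of normalized overlaps expands. We show that no barrier stops this expansion: every open subset of $\mathbb B$ receives a constant fraction of the units (Proposition 3). In the second phase, training follows a mean-field flow on $\mathbb B$ that starts with full support, and such a flow reaches the minimum.

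Theorem 1 gives three properties after $O(d^{2+2\delta}\log d)$ tasks.

1. **Global optimality.** No network of this form does asymptotically better, even if it is wider and knows $B_\star$. For any $\varepsilon>0$, a small enough $\lambda$, independent of $d$, also brings $\mathcal L(B_T)$ within $\varepsilon$ of the unregularized infimum.
2. **A unique representation.** The kernel converges to a deterministic function of the hidden coordinates.
3. **Learning and unlearning.** Exactly $k$ singular values of $B_T$ stay away from zero, and their left singular vectors asymptotically span the hidden subspace.

### 3.1 Fast adaptation to a new task

Global optimality lets us compare the learned representation with any convenient one.

**Proposition 1.** *In the setting of Theorem 1, consider either of the following spaces $\mathcal S$:*

- *if $\rho\ge k$, all polynomials of degree at most $p$ in $z$;*
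- *if $\rho=1$, all sums $\sum_{i\le k}g_i(\chi_i^\top z)$ with $\deg g_i\le p$, for any fixed orthonormal basis $(\chi_i)$ of $\mathbb R^k$.*

*After one gradient step on $m$ samples of a new task,*
$$\mathbb E\big[\|\hat f-f_\tau\|_{L^2}^2\,\big|\,B_T\big]\le\mathbb E\,\mathrm{dist}(f_\tau,\mathcal S)^2+3^p\|y\|_{L^4}^2\frac{\dim\mathcal S}{m}+\lambda\max(k,\rho)+o_{\mathbb P}(1).$$

Polynomials are dense in $L^2$. In the first case, one step therefore reaches any prescribed error on *every* task distribution satisfying Assumption 1, with $p,m,\lambda$ independent of $d$. In the second case $\dim\mathcal S=kp+1$, so ANIL benefits from an unknown additive structure inside the subspace.

The next result concerns a teacher whose neurons may be correlated and more numerous than $k$.

**Proposition 2.** *Let $\rho=1$ and let $\chi_1,\dots,\chi_r$ be unit vectors spanning $\mathbb R^k$. Suppose $f_\tau=\sum_{i\le r}\sum_{l=1}^pw_{il}h_l(\chi_i^\top z)$ with i.i.d. standard Gaussian $w_{il}$, and that labels carry independent $\mathcal N(0,\sigma^2)$ noise. Let $K_{\rm teach}$ be the kernel of $\sum_i\delta_{\chi_i}$. Then*
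$$\Big\|\frac{\sigma^2}{m}K_\star-K_{\rm teach}\Big\|_{L^2}^2\le C_{r,p}\frac m{\sigma^2}+\lambda r .$$

In the noisy few-shot regime and with small weight decay, ANIL thus recovers the kernel of the teacher's hidden layer, up to scale. Both propositions are proved in Appendix B.

## 4 Discussion

**No prior structure knowledge.** Theorem 1 uses neither $k$ nor the form of the tasks. Only the weight decay must be small enough. For linear tasks and $p=1$, $\Lambda_\star$ solves $\Lambda M+M\Lambda=2\Sigma_\star-\lambda I$, with $M$ defined in Appendix A.1. For isotropic tasks, its limit as $\lambda\to0$ is the matrix found by Yüksel et al. (2024).

**Role of task diversity.** The head is relearned on every task, so the signal received by a unit is a squared correlation. It amplifies the unit's own random overlap in all $k$ directions, and this keeps the units diverse. Some assumption of this kind is needed for a universal exponent: without one, even single-index models can require an arbitrarily large power of $d$ samples for statistical query algorithms (Damian et al., 2024).

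**Related techniques.** Reductions to dimension-free mean-field dynamics appear in Abbe et al. (2022). Weight decay is known to shrink irrelevant directions (Mousavi-Hosseini et al., 2023) and, after a large initialization, to separate training into phases (Lyu et al., 2024). Lemma 6 combines the mass-growth argument of Chizat and Bach (2018) with a finite-dimensional Łojasiewicz inequality transferred to measures. X. Wang et al. (2026) use such a transfer for Gaussian mixtures, and we claim no novelty for this lemma. The new step is that full support, an assumption in mean-field theory, is produced by the training itself from only $d$ neurons.

**MAML and first-order ANIL.** At $w=0$ the inner gradient with respect to $B$ vanishes. Theorem 1 therefore also holds for one-step MAML with a zero initial head. If $\mathbb E_\tau f_\tau=0$, this head is optimal, because any other initial head adds to $\hat f$ a term uncorrelated with $\hat f-f_\tau$.

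For $m=1$ and $y\in\{\pm1\}$, the outer loss is symmetric in its two samples, so the mean first-order update is half the gradient. The theorem then holds for first-order ANIL with step $2\beta$ and weight decay $\lambda/2$. The general first-order case remains open.

**Limitations.** The result is asymptotic in $d$ with the other parameters fixed, and gives no rate for the limits. The proof uses Gaussian inputs, weight decay and the stated initialization. It also uses polynomial features with separate head weights for each Hermite degree, through inequality (13). ReLU networks are not covered. We do not claim that $d^2$ tasks are necessary.

## 5 Conclusion

On diverse nonlinear tasks sharing a hidden subspace, ANIL finds the best representation its architecture can express, with linear width and nearly quadratically many tasks. Linear learning conditions the hidden directions, and the units then spread enough for convexity over measures to apply. Extending this mechanism to ReLU networks, deeper models and several inner steps is left for future work.

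## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT, 2022.
- L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Mathematical Programming, 2022.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- L. Collins, A. Mokhtari, S. Oh, S. Shakkottai. MAML and ANIL provably learn representations. ICML, 2022.
- L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. ICML, 2024.
- A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
- C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
- J.-N. Hwang et al. Regression modeling in back-propagation and projection pursuit learning. IEEE Transactions on Neural Networks, 1994.
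- C.-H. Kao, W.-C. Chiu, P.-Y. Chen. MAML is a noisy contrastive learner in classification. ICLR, 2022.
- J. Kim, T. Suzuki. Transformers learn nonlinear features in context. ICML, 2024.
- Y. Li, T. Ma, H. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. COLT, 2020.
- S. Łojasiewicz. Ensembles semi-analytiques. IHES, 1965.
- K. Lyu et al. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.
- A. Mahankali et al. Beyond NTK with vanilla gradient descent. NeurIPS, 2023.
- A. Mousavi-Hosseini et al. Neural networks efficiently learn low-dimensional representations with SGD. ICLR, 2023.
- K. Oko, Y. Song, T. Suzuki, D. Wu. Pretrained transformer efficiently learns low-dimensional target functions in-context. NeurIPS, 2024.
- A. Raghu, M. Raghu, S. Bengio, O. Vinyals. Rapid learning or feature reuse? ICLR, 2020.
- Y. Ren, E. Nichani, D. Wu, J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. 2025.
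- H. Wang, Y. Wang, R. Sun, B. Li. Global convergence of MAML and theory-inspired neural architecture search for few-shot learning. CVPR, 2022.
- X. Wang et al. Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.
- O. K. Yüksel, E. Boursier, N. Flammarion. First-order ANIL provably learns representations despite overparametrization. ICLR, 2024.
- M. Zhou, W. Xu, S. Du, M. Fazel. Learning orthogonal multi-index models beyond small initialization. arXiv:2609.10879, 2026.

## A Proof of Theorem 1

Constants $c,C$ may depend on the task law and the fixed parameters, but not on $d$, which is taken large. The notation $\tilde O$ also hides powers of $\log d$. We use Gaussian hypercontractivity: a polynomial $g$ of degree $l$ satisfies $\|g\|_{L^r}\le(r-1)^{l/2}\|g\|_{L^2}$ for $r\ge2$.

Choose coordinates so that $x=(z,x_\perp)$, and split $\theta_j=(v_j,e_j)$ accordingly. Let
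$$U=B_\star^\top B,\quad D=B_{\star,\perp}^\top B,\quad \Lambda=UU^\top,\quad \gamma_{ij}=e_i^\top e_j,\quad \nu_B=\sum_j|b_j|^2\delta_{v_j}.$$
We write $X_{[j]}$ for the $j$-th block of $\rho$ columns of $X$. Thus $U_{[j]}=|b_j|v_j$ and $D_{[j]}=|b_j|e_j$.

### A.1 Decomposition of the loss

The second moments of the empirical correlations $\frac1m\sum_iy_ig(x_i)$ are given by
$$\langle g,g'\rangle_m=\Big(1-\frac1m\Big)\mathbb E_\tau\big[\langle g,f_\tau\rangle\langle g',f_\tau\rangle\big]+\frac1m\mathbb E\big[y^2g(x)g'(x)\big].$$
This form is positive definite on polynomials, since $y$ is not almost surely zero and a nonzero polynomial vanishes only on a null set. Let $M\succ0$ be its matrix on linear functions of $z$.

Write $\varphi_I$ for the coordinates of $\varphi$, and define
$$Q_l(v)=\sum_{\deg I=l}\mathbb E_\tau\langle\varphi_I[v],f_\tau\rangle^2,\qquad \kappa_0(v,v')=\sum_{I,I'}\langle\varphi_I[v],\varphi_{I'}[v']\rangle\,\langle\varphi_I[v],\varphi_{I'}[v']\rangle_m .$$
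Only pairs of equal degree contribute to $\kappa_0$. Each $Q_l$ is nonnegative and homogeneous of degree $2l$. With $Q=\sum_lQ_l$, expanding the square in the loss of (1) gives
$$F(\nu)=\mathcal L(0)+\int\Big(\frac\lambda2-Q\Big)d\nu+\frac12\iint\kappa_0\,d\nu\,d\nu .\tag{3}$$
The double integral is a positive definite quadratic form in $K_\nu$. Hence $F$ is convex and all its minimizers share one kernel $K_\star$, whose degree-one part determines $\Lambda_\star$. Minimizers exist because $F(\nu)\ge\frac\lambda2\nu(\mathbb B)$.

The first variation of $F$ is
$$V_\nu=\frac\lambda2+q_\nu,\qquad q_\nu=-Q+\int\kappa_0(\cdot,v')\,d\nu(v').$$
For $\nu=\nu_B$,
$$q_\nu(v)=\tfrac12\langle v,Hv\rangle-\sum_{l\ge2}Q_l(v)+\tilde q(v),\qquad H=\Lambda M+M\Lambda-2\Sigma_\star .\tag{4}$$
Here $\tilde q$ is an even polynomial with no terms of degree below four, and its coefficients are $O(\sum_j|b_j|^2|v_j|^4)$.

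**Lemma 1.** *There is a polynomial $\kappa_+(v,v',\gamma)$, independent of $d$, such that for every width*
$$\mathcal F(B)=F(\nu_B)+\mathcal E(B),\qquad \mathcal E(B)=\frac12\sum_{i,j}|b_i|^2|b_j|^2\kappa_+(v_i,v_j,\gamma_{ij}).$$
*It has the following properties.*

*(a) For arguments of norm at most one,*
$$|\kappa_+|\le C(|\gamma||v||v'|+|\gamma|^2),\quad |\nabla_\gamma\kappa_+|\le C(|v||v'|+|\gamma|),\quad |\nabla_v\kappa_+|\le C|\gamma||v'|.$$

*(b) The matrix $S$ with blocks $S_{ij}=|b_i||b_j|\nabla_\gamma\kappa_+(v_i,v_j,\gamma_{ij})$ is symmetric and positive semidefinite.*

*(c) $\mathcal E(B)\ge c|D^\top D|^2$. Both $\mathcal E(B)$ and $\|K_B-K_{\nu_B}\|_{L^2}^2$ are at most $C|B|^2|D^\top D|$.*

*Proof.* The expansion of $\mathcal F(B)$ is (3) with $\theta_i,\theta_j$ in place of $v,v'$ in the formula for $\kappa_0$. For $I$ of degree $l$, the addition formula for Hermite polynomials reads
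$$\varphi_I[\theta](x)=\sum_{r=0}^l\big\langle\psi_{I,r}(v;z),(e^\top)^{\otimes r}\mathrm{He}_r(x_\perp)\big\rangle .$$
Here $\psi_{I,r}$ is a symmetric tensor, polynomial in $z$ and homogeneous of degree $l-r$ in $v$, and $\psi_{I,0}=\varphi_I[v]$.

Terms with different $r$ are orthogonal for both inner products. With $\gamma=e^\top e'$, the $L^2$ product of two $r$-th terms is $\mathbb E\langle\psi_{I,r}(v;z),\gamma^{\otimes r}\psi_{I',r}(v';z)\rangle$. For $r\ge1$, their $m$-product is the same expectation weighted by $y^2/m$. In orthonormal bases of polynomials in $z$, all these products, including those with $r=0$, take the form $\langle\Psi_I(v),(\gamma^{\otimes r}\otimes\mathrm{Id})\Psi_{I'}(v')\rangle$.

Multiply the two expansions and sum over $I,I'$ of degree $l$. The form is preserved, with $\Psi=\sum_I\Psi_I\otimes\Psi'_I$. The terms free of $\gamma$ give $\kappa_0$. The remainder $\kappa_+$ is a finite sum of terms
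$$\langle\Psi(v),(\gamma^{\otimes r}\otimes\mathrm{Id})\Psi(v')\rangle,\qquad r\ge1,\quad \Psi\text{ homogeneous of degree }2l-r .$$
This proves (a), since $\Psi$ has positive degree when $r=1$ or when $\nabla\Psi\ne0$.

Each term contributes $\frac12\big|\sum_j|b_j|^2(e_j^{\otimes r}\otimes\mathrm{Id})\Psi(v_j)\big|^2\ge0$ to $\mathcal E$. Its contribution to $\sum_{ij}\chi_i^\top S_{ij}\chi_j$ is a sum of $r$ similar squares, with $|b_j|$ in place of $|b_j|^2$ and one factor $e_j$ replaced by $\chi_j^\top$. This proves (b).

The term with $l=1$, $r=2$ equals $\frac{\mathbb Ey^2}m|\gamma|^2$, which gives the lower bound in (c). The upper bound follows from $|\kappa_+|\le C|\gamma|$ and Cauchy–Schwarz. Finally, $K_{\nu_B}$ is the conditional expectation of $K_B$ given $(z,z')$. So $\|K_B-K_{\nu_B}\|_{L^2}^2=\|K_B\|_{L^2}^2-\|K_{\nu_B}\|_{L^2}^2$, and the same expansion with two $L^2$ products bounds this difference. ∎

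### A.2 Regularity conditions and detailed iterations

Let $n=d/\rho$ and $g_j=\sqrt d\,v_j(0)$, so that $\frac1n\sum_jg_jg_j^\top=I_k$. Define the noise $\xi_j=(\xi_j^\parallel,\xi_j^\perp)$ by $\nabla_{b_j}(\hat{\mathcal L}_t-\mathcal L)(B_t)=|b_j|\xi_j$.

**Lemma 2.** *On $\{|B|\le R\}$, $\nabla\mathcal F$ is Lipschitz with a constant independent of $d$. Moreover, the following hold on an event $\mathcal G_d$ of probability tending to one.*

*(a) $\max_j(1+|g_j|)\le\log d$ and $\frac1n\sum_j\exp|g_j|\le C$. The empirical law of the $g_j$ is within a deterministic $o(1)$ of $\mathcal N(0,I_{k\rho}/\rho)$ in bounded-Lipschitz distance.*

*(b) At every $t\le T$ with $|B_t^\top B_t|\le d^{\delta/4}$, all entries of all $\xi_j$ and $e_i^\top\xi_j^\perp$ are at most $1/d$ in absolute value.*

*Proof.* The kernel of one unit is a bounded linear image of the tensors $|b|^{2-2l}(bb^\top)^{\otimes l}$. Their first derivatives are $O(|b|)$ and their second derivatives are $O(1)$ away from zero, uniformly in $d$. The loss is quadratic in the kernel. Its linear and quadratic forms are bounded, because hypercontractivity gives $\langle g,g\rangle_m\le C\|g\|_{L^2}^2$ in degree at most $p$. This proves the Lipschitz bound.

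The first $k$ rows of $O$ have the law of $(GG^\top)^{-1/2}G$, with $G$ a standard Gaussian $k\times d$ matrix. Part (a) follows from Gaussian tails and the law of large numbers.

For (b), condition on $B_t$. The kernel and its derivative in a unit direction of $b_j$ are Gaussian polynomials of degree at most $2p$. Their $L^2$ norms are $O(|B_t^\top B_t|)$ and $O(|b_j|)$. By hypercontractivity and Hölder's inequality, the directional derivative of one task's loss has $L^r$ norm at most $C_r|b_j|d^{\delta/4}$. Centering and averaging over $N$ tasks gains a factor $C_rN^{-1/2}$, by the Marcinkiewicz–Zygmund inequality. Each entry thus has $L^r$ norm at most $C_rd^{-1-\delta/4}$. Markov's inequality with $r$ large and a union bound over $O(d^2T)$ entries conclude. ∎

From now on we argue deterministically on $\mathcal G_d$. Let $\eta=\beta/(1-\beta\lambda)$, $q_t=q_{\nu_{B_t}}$, and
$$W(v,e)=\sum_j|b_j|^2\kappa_+(v,v_j,e^\top e_j),\qquad P=q_t+W,\qquad a_i=2P(\theta_i)-\langle\theta_i,\nabla P(\theta_i)\rangle .$$
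By Lemma 1, $\nabla_{b_i}\mathcal L$ is the gradient of $b\mapsto|b|^2P(b/|b|)$ at $b_i$. With $+$ denoting the next iterate, (2) becomes
$$(1+\eta\lambda)\,b_i^+=|b_i|\big((1-\eta a_i)\theta_i-\eta\nabla P(\theta_i)-\eta\xi_i\big).\tag{5}$$
Also $|b_i|\nabla_eW(\theta_i)=DS_{[i]}$. We measure the perturbations by
$$\omega_t=\max_i\big(|W(\theta_i)|+|\nabla W(\theta_i)|+|\xi_i|\big),\qquad \omega'_t=\max_i\big(|\nabla_vW(\theta_i)|+|\xi_i^\parallel|\big).$$
Let $a(v)=2q_t(v)-\langle v,\nabla q_t(v)\rangle$. Without perturbations, (5) sends $v$ to
$$\Phi_t(v)=\frac{(1-\eta a(v))v-\eta\nabla q_t(v)}{\sqrt{|(1-\eta a(v))v-\eta\nabla q_t(v)|^2+(1-\eta a(v))^2(1-|v|^2)}} .$$

**Lemma 3.** *Suppose $|U_t|\le C$ and $\omega_t\le1$. Then $a(v)=O(|v|^4)$ and*
$$\begin{aligned}v_i^+&=\Phi_t(v_i)+\eta\,O(\omega_t'+\omega_t|v_i|),\\ \log\frac{(1+\eta\lambda)|b_i^+|}{|b_i|}&=-2\eta q_t(v_i)+\eta\,O(\eta|v_i|^2+\omega_t).\end{aligned}\tag{6}$$
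*Moreover, $\Phi_t(v)=(I-\eta H_t)v+\eta R_t(v)$ with $|R_t(v)|\le C|v|^3$ and $\|\nabla R_t(v)\|\le C|v|^2$. The map $\Phi_t$ is a bijection of the open ball. With $\pi(v)=v/\sqrt{1-|v|^2}$,*
$$\langle v,\nabla q_t(v)\rangle\le-\tfrac\lambda2|v|^2\quad\Longrightarrow\quad|\pi(\Phi_t(v))|\ge(1+\eta\lambda/4)|\pi(v)| .\tag{7}$$

*Proof.* By (4), $q_t$ is even, vanishes at zero and has bounded coefficients. Its quadratic part cancels in $a$. The squared denominator of $\Phi_t$ is $1-4\eta q_t+O(\eta^2|v|^2)$, and its numerator is $O(|v|)$. The perturbations change the denominator by $O(\eta\omega_t)$ and the numerator by $\eta O(\omega'_t+\omega_t|v|)$. This gives (6).

The map $(\Phi_t-\mathrm{id})/\eta$ is odd, is bounded in $C^3$, and has derivative $-H_t$ at zero. This gives the bounds on $R_t$. Finally,
$$\pi(\Phi_t(v))=\pi(v)-\eta\sqrt{1+|\pi(v)|^2}\,\frac{\nabla q_t(v)}{1-\eta a(v)} .$$
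As a function of $\pi(v)\in\mathbb R^{k\times\rho}$, the last term is globally $O(\eta)$-Lipschitz, so the map is bijective. Taking the inner product with $\pi(v)$ gives (7). ∎

### A.3 Bounds on the first phase

Define
$$s_t=d^{-1/4}(1+\eta\lambda)^{-t},\qquad \epsilon_t=d^{-1/4}(1+\eta\lambda)^t,\qquad\text{so that}\quad s_t\epsilon_t=d^{-1/2}.$$
These will be the typical sizes of $|b_j|$ and, after saturation, of $|v_j|$. The linear part of the dynamics is recorded by
$$Z_0=d^{-1/2}I_k,\qquad Z_{t+1}=(I-\eta H_t)Z_t,\qquad A_t=Z_t/\epsilon_t .$$

**Lemma 4.** *There is $c_0>0$ with the following property. If $\|\Lambda_{t'}-A_{t'}A_{t'}^\top\|\le c_0$ for all $t'<t$, then*
$$\|A_t\|\le C,\qquad \|A_t^{-1}\|\le C(1+d^{-1/4}\epsilon_t^{-2}).$$
*If the hypothesis also holds at $t$, and $\epsilon_t\ge d^{-1/9}$, then $H_t\preceq-\frac{3\lambda}4I$.*

*Proof.* While $A$ is bounded, one step is $A^+=\exp(-\eta Y)A$ with a symmetric $Y=H+\lambda I+O(\eta)$. Interpolate each step over a time interval of length $\eta$. Then $X=AA^\top$ satisfies
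$$\dot X=-YX-XY,\qquad Y=h(X)+E,\qquad h(X)=XM+MX-2\Sigma_\star+\lambda I,$$
with $\|E\|\le3\|M\|c_0\le\mu/4$ for $c_0$ small. At almost every time, an extreme eigenvalue $\ell$ of $X$ has a unit eigenvector $\chi$ with
$$\dot\ell=2\ell\big(2\chi^\top\Sigma_\star\chi-\lambda-2\ell\,\chi^\top M\chi-\chi^\top E\chi\big).$$
The largest eigenvalue therefore stays below $2\|\Sigma_\star\|/\lambda_{\min}(M)$. The smallest satisfies $\dot\ell\ge2\mu\ell\ge4\lambda\ell$ whenever $\ell\le\mu/(8\|M\|)$. Since $A_0=d^{-1/4}I$,
$$\sigma_{\min}(A_t)\ge\min\big(c,\,d^{-1/4}\exp(2\lambda\eta t)\big)\ge\min(c,\,d^{1/4}\epsilon_t^2).$$
These constants do not depend on $c_0$.

Let $X_\circ$ be the symmetric solution of $h(X_\circ)=0$, and let $\mathcal V=\mathrm{tr}((X-X_\circ)M(X-X_\circ))$, which is comparable to $|h(X)|^2$. Once $\epsilon_t\ge d^{-1/8}$ we have $X\succeq cI$, and
$$\dot{\mathcal V}=-2\,\mathrm{tr}\big(hX(h+E)\big)\le-c\mathcal V+Cc_0^2 .$$
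A further time of order $\log d$ passes before $\epsilon_t\ge d^{-1/9}$. Then $\|H_t+\lambda I\|\le Cc_0+o(1)\le\lambda/4$ for $c_0$ small. ∎

Let $T_1$ be the last time with $\epsilon_t\le\epsilon_*$, where the constant $\epsilon_*\le1$ is fixed below. Then $\eta T_1\sim\log d/(4\lambda)$. Set $\zeta_j(t)=Z_t^{-1}v_j(t)$, so that $\zeta_j(0)=g_j$, and $G_j=1+|g_j|$.

**Lemma 5.** *If $\epsilon_*$ is small enough, then for all $t\le T_1$,*
$$\|\Lambda_t-A_tA_t^\top\|\le c_0,\qquad \omega_t\le d^{-2/5},\qquad \omega'_t\le d^{-2/5}\epsilon_t .\tag{8}$$
*Moreover, estimates (9)–(12) below hold, $|B_{T_1}|\le C$, and $\|D_{T_1}\|=\tilde O(d^{-1/2})$.*

*Proof.* Assume (8) at all times before $t$. Each estimate below then holds up to time $t$, and we deduce (8) at time $t$.

*Step 1: individual units.* By Lemma 4, $\|Z\|\le C\epsilon$ and $\|Z^{-1}\|\le C\epsilon^{-1}(1+d^{-1/4}\epsilon^{-2})\le Cd^{1/4}/\epsilon$. Lemma 3 gives
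$$\zeta_j^+=\zeta_j+\eta\,(Z^+)^{-1}R(Z\zeta_j)+\eta\,O\big(d^{-3/20}(1+|\zeta_j|)\big).\tag{9}$$
The middle term is at most $C\eta(\epsilon^2+d^{-1/4})|\zeta_j|^3$. We have $\sum_{t'<t}\eta\epsilon_{t'}^2\le C\epsilon_t^2$, $\eta t=O(\log d)$ and $G_j\le\log d$. Summing (9) as long as $|\zeta_j|\le2G_j$ shows that, for a small constant $c_1$,
$$\epsilon_tG_j\le c_1\quad\Longrightarrow\quad|\zeta_j(t)-g_j|\le C\epsilon_t^2G_j^3+d^{-1/8}\le G_j .\tag{10}$$
Hence $|v_j(t)|\le C\epsilon_tG_j$ for every $j$, the bound being trivial when $\epsilon_tG_j>c_1$. Since $\epsilon_t$ is geometric, the second line of (6) gives
$$\Big|\log\frac{|b_j(t)|}{\sqrt\rho\,s_t}\Big|\le C\sum_{t'<t}\eta\big(\min(1,\epsilon_{t'}G_j)^2+d^{-2/5}\big)\le C\log(1+\epsilon_t^2G_j^2)+d^{-1/8}.\tag{11}$$
In particular, $|b_j|/s_t$, $s_t/|b_j|$ and $|v_j|/\epsilon_t$ are $\tilde O(1)$.

Now $\sqrt n\,U_{[j]}=\frac{|b_j|}{\sqrt\rho s_t}A_t\zeta_j$, so
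$$|\sqrt n\,U_{[j]}-A_tg_j|\le C(\epsilon_t^2+d^{-1/8})G_j^C .$$
For $\epsilon_tG_j\le c_1$ this follows from (10) and (11). Otherwise both terms on the left are $O(G_j^C)$, and $1\le\epsilon_t^2G_j^2/c_1^2$. Using Lemma 2(a) and $\frac1n\sum_jg_jg_j^\top=I$,
$$\|\Lambda_t-A_tA_t^\top\|\le C(\epsilon_t^2+d^{-1/8}),\qquad \sum_j|b_j|^2|v_j|^4\le C\epsilon_t^2,\qquad |B_t|\le C/\epsilon_t .\tag{12}$$
The constants here do not depend on $\epsilon_*$. A small $\epsilon_*$ gives the first part of (8).

*Step 2: the orthogonal block.* Let $\tilde D=D/s$. By (5),
$$\tilde D^+=\tilde DJ-\eta\Xi,\qquad J=I-\eta S-\eta\,\mathrm{diag}(a_iI_\rho),\qquad \Xi_{[i]}=\frac{|b_i|}s\xi_i^\perp .$$
Before time $t$, $\bar a:=\max_i|a_i|\le C\min(1,\epsilon\log d)^2+2d^{-2/5}$. Hence $\prod(1+\eta\bar a)=\tilde O(1)$.

Whenever $\|\tilde D\|=\tilde O(1)$, we have $|B^\top B|\le|U|^2+\sqrt d\|D\|^2=\tilde O(1)$, so Lemma 2(b) applies. Together with Lemma 1(a), it gives
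$$|\Xi_{[i]}|=\tilde O(d^{-1/2}),\qquad |S_{[i]}|\le C\big(|U||U_{[i]}|+\|D\|^2\big)=\tilde O(d^{-1/2}).$$
Thus $\eta\|S\|\le1$. As $S\succeq0$, we get $\|J\|\le1+\eta\bar a$. Induction in time then yields
$$\|\tilde D_t\|\le\prod(1+\eta\bar a)\Big(1+\sum\eta|\Xi|\Big)=\tilde O(1).$$
The logarithmic exponent on the right comes from Step 1 alone, so this induction closes.

It follows that $\sum_j|\gamma_{ij}|^2=\tilde O(1)$ and $\sum_j|\gamma_{ij}|=\tilde O(\sqrt d)$. By Lemma 1(a), at $\theta_i$,
$$\begin{gathered}|W|=\tilde O(s^2\epsilon^2\sqrt d+s^2)=\tilde O(d^{-1/2}),\qquad |\nabla_eW|=\frac{|DS_{[i]}|}{|b_i|}=\tilde O(d^{-1/2}),\\ |\nabla_vW|=\tilde O(s^2\epsilon)\sum_j|\gamma_{ij}| .\end{gathered}$$
In particular $|v_i||\nabla_vW|=\tilde O(d^{-1/2})$. Since $d^{-1/2}\le\epsilon^2$, we obtain $a_i=\tilde O(\epsilon^2)$ and $|(J-I)_{[i]}|=\eta\tilde O(\epsilon^2)$.

*Step 3: near-orthogonality.* Let $\Gamma=\tilde D^\top\tilde D$ and $\Delta=\max_i|(\Gamma-I)_{[i]}|$. Orthogonality of $O$ gives $\Delta_0\le C\max_i|v_i(0)|=\tilde O(d^{-1/2})$. We have
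$$\Gamma^+-I=J(\Gamma-I)+(I+J\Gamma)(J-I)-\eta J\tilde D^\top\Xi-\eta\,\Xi^\top\tilde DJ+\eta^2\Xi^\top\Xi .$$
Lemma 2(b) gives $|\Xi^\top\tilde D_{[i]}|=\tilde O(d^{-1/2})$. With Step 2, every term after the first therefore has block columns of norm $\eta\tilde O(\epsilon^2)$. Thus $\Delta^+\le(1+\eta\bar a)\Delta+\eta\tilde O(\epsilon^2)$, and $\Delta_t=\tilde O(\epsilon_t^2)$. Consequently,
$$\sum_j|\gamma_{ij}|=\tilde O(1+\sqrt d\,\Delta_t)=\tilde O(\sqrt d\,\epsilon_t^2),\qquad |\nabla_vW(\theta_i)|=\tilde O(d^{-1/2}\epsilon_t).$$
Since $|\xi_i|=O(d^{-1/2})$ and $|\xi_i^\parallel|=O(1/d)$, the last two parts of (8) hold at time $t$. The bounds at $T_1$ follow from (12) and Step 2. ∎

### A.4 Covering the hidden space

Let $T_0$ be the first time with $\epsilon_t\ge d^{-1/9}$. Decrease $\epsilon_*$ if needed. By (4), (12) and Lemma 4, for $T_0\le t\le T_1$ and all $v\in\mathbb B$,
$$\langle v,\nabla q_t(v)\rangle\le-\frac{3\lambda}4|v|^2-\sum_{l\ge2}2l\,Q_l(v)+C\epsilon_*^2|v|^4\le-\frac\lambda2|v|^2 .\tag{13}$$
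The nonlinear parts of the tasks may be large, but they can only push the units outwards.

**Proposition 3.** *For every $v^*$ with $|v^*|<1$ and every $r>0$, there is $c>0$ such that $\nu_{B_{T_1}}(\{|v-v^*|\le r\})\ge c$ for all large $d$.*

*Proof.* Define the backward orbit $v^*_{T_1}=v^*$ and $v_t^*=\Phi_t^{-1}(v^*_{t+1})$ for $T_0\le t<T_1$. By (7) and (13),
$$|v_t^*|\le|\pi(v^*)|(1+\eta\lambda/4)^{-(T_1-t)},\qquad\text{so}\qquad\sum_t\eta|v_t^*|^2\le C|\pi(v^*)|^2 .$$
On this interval, all singular values of $Z_t$ are comparable to $\epsilon_t$. The points $\zeta_t^*=Z_t^{-1}v_t^*$ satisfy (9) without its error term, so $|\zeta^*_{t+1}-\zeta_t^*|\le C\eta|v_t^*|^2|\zeta_t^*|$. Going backwards from $|\zeta^*_{T_1}|\le C/\epsilon_*$ gives $|\zeta_t^*|\le L$ throughout, where $L$ depends on $v^*$ but not on $d$.

Let $\Delta_{j,t}=|\zeta_j(t)-\zeta_t^*|$. While $\Delta_{j,t}\le1$, (9) and the bound on $\nabla R_t$ give
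$$\Delta_{j,t+1}\le(1+C_L\eta\epsilon_t^2)\Delta_{j,t}+C_L\eta d^{-3/20}.$$
By (10), $\zeta_j(T_0)=g_j+o(1)$ uniformly in $j$. Since $\sum_t\eta\epsilon_t^2\le C$, there is $r'>0$, independent of $d$, such that
$$|g_j-\zeta^*_{T_0}|\le r'\quad\Longrightarrow\quad|v_j(T_1)-v^*|\le r .$$
By Lemma 2(a), all balls of radius $r'$ centered within distance $L$ of the origin simultaneously contain at least $cn$ of the $g_j$. By (11), each such unit has $|b_j(T_1)|^2\ge c/d$. Summing these masses proves the claim. ∎

### A.5 The limiting flow

For a function $\phi$ on $\mathbb B$, write $\bar\nabla\phi(v)=\nabla\phi(v)-\langle v,\nabla\phi(v)\rangle v$. Call $(\nu_u)_{u\ge0}$ a *mean-field flow* if it is obtained from $\nu_0$ by moving and reweighting each point according to
$$\dot v=-\bar\nabla V_u(v),\qquad \frac d{du}\log(\text{mass})=-4V_u(v),\qquad V_u=V_{\nu_u}.\tag{14}$$

**Lemma 6.** *If $\nu_0$ has full support in $\mathbb B$, then $F(\nu_u)\to F_\star$.*

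*Proof.* For smooth $\phi$,
$$\frac d{du}\int\phi\,d\nu_u=-\int\big(4\phi V_u+\langle\nabla\phi,\bar\nabla V_u\rangle\big)d\nu_u .$$
Let $\mathcal I(\nu)=\int(4V_\nu^2+\langle\nabla V_\nu,\bar\nabla V_\nu\rangle)d\nu$. Then $\frac d{du}F=-\mathcal I$. So $F(\nu_u)$ decreases to a limit $F_\infty$, and the mass stays below some $R\ge1$. By Cauchy–Schwarz, every moment of $\nu_u$ has derivative $O(\sqrt{\mathcal I})$.

Both $F$ and $\mathcal I$ depend only on the moments of degree at most $4p$. By Carathéodory's theorem, there is a fixed $n_0$ such that these moments are always matched by a measure $\sum_{i\le n_0}r_i^2\delta_{v_i}$. Write each $v_i$ as the projection of a point of the unit sphere in $\mathbb R^{k\rho+1}$. Then $F$ becomes a real-analytic function $\tilde F$ on a product of lines and spheres, with
$$|\nabla\tilde F|^2=\sum_i\big(4r_i^2V^2+r_i^4\langle\nabla V,\bar\nabla V\rangle\big)(v_i)\le R\,\mathcal I .$$
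The inequality of Łojasiewicz (1965) states that, near any point $x_0$, an analytic function satisfies $|\tilde F-\tilde F(x_0)|^\vartheta\le C|\nabla\tilde F|$ for some $\vartheta\in(0,1)$. Cover the compact set $\{\tilde F=F_\infty,\ \sum r_i^2\le R\}$ by finitely many such neighborhoods. This gives $(F(\nu_u)-F_\infty)^\vartheta\le C\sqrt{\mathcal I(\nu_u)}$ for large $u$.

Either $\mathcal I$ vanishes after some time, or $-\frac d{du}(F-F_\infty)^{1-\vartheta}\ge c\sqrt{\mathcal I}$ for large $u$. In both cases $\int_0^\infty\sqrt{\mathcal I}\,du<\infty$. Hence the moments converge, $\int_0^\infty\|\partial_uV_u\|_\infty du<\infty$, $V_u\to V_\infty$ uniformly, and $\int V_ud\nu_u\to0$.

Suppose $\min V_\infty=-3c<0$. Choose $u_0$ after which the remaining variation of $V_u$ is less than $c$. The relatively open set $\{V_{u_0}<-2c\}$ is nonempty. It has positive mass, because (14) preserves full support. Along trajectories, $\frac d{du}V_u(v_u)\le\|\partial_uV_u\|_\infty$. Points of this set therefore keep $V_u\le-c$, and their mass grows exponentially. This contradicts the bound on the mass, so $V_\infty\ge0$.

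For any $\nu'$, convexity gives $F(\nu')\ge F(\nu_u)+\int V_u\,d(\nu'-\nu_u)$. Letting $u\to\infty$ yields $F(\nu')\ge F_\infty$. ∎

### A.6 End of the proof

Lemma 1 gives $\mathcal F(B)\ge F(\nu_B)\ge F_\star$ for every network. It suffices to prove the limits along an arbitrary sequence of realizations in $\mathcal G_d$, and we may pass to subsequences.

**Near-monotonicity.** Lemmas 1 and 5 give $\mathcal F(B_{T_1})\le C$. While $\mathcal F(B_t)\le C+1$, the norm $|B_t|$ is bounded. Lemma 2 and the descent inequality for smooth functions then give
$$\mathcal F(B_{t+1})\le\mathcal F(B_t)+\frac\beta2\sum_j|b_j|^2|\xi_j|^2\le\mathcal F(B_t)+\frac{C\beta}d .$$
Since $\beta T\le\sqrt d$, the norm stays bounded up to time $T$, and
$$\mathcal F(B_T)\le\mathcal F(B_t)+O(d^{-1/2})\qquad\text{for }T_1\le t\le T.\tag{15}$$

**Passage to the flow.** For bounded $|B|$, Lemma 1(a) gives $\|S\|\le C$ and $|W|+|\nabla W|\le C\|D\|$ at each $\theta_i$. By (5), $\|D^+\|\le(1+C\eta)\|D\|+C\eta d^{-1/2}$. Hence $\|D_t\|$ and $\omega_t$ tend to zero at the times $t=T_1+\lfloor u/\eta\rfloor$, locally uniformly in $u\ge0$.

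By (6), the coefficients of $q_t$ change by $O(\eta)$ per step. By Arzelà–Ascoli, along a subsequence the potentials $\lambda/2+q_t$ converge locally uniformly in $u$ to a continuous family $V_u$, and $\nu_{B_{T_1}}$ converges weakly to some $\nu_0$.

Since $\Phi_t(v)=v-\eta\bar\nabla q_t(v)+O(\eta^2)$, the recursion (6) is an Euler scheme for the two differential equations in (14), with error $o(\eta)$ per step, uniformly over units. By Grönwall's inequality, $\nu_{B_t}$ converges weakly to the measure $\nu_u$ obtained by transporting and reweighting $\nu_0$. Passing to the limit in the definition of $q_t$ shows that $V_u=V_{\nu_u}$, so $(\nu_u)$ is a mean-field flow.

Proposition 3 shows that $\nu_0$ has full support. Lemma 1(c) gives $\mathcal F(B_t)\to F(\nu_u)$. Since $\eta(T-T_1)\to\infty$, (15) yields $\limsup\mathcal F(B_T)\le F(\nu_u)$ for every $u$. By Lemma 6, $\mathcal F(B_T)\to F_\star$.

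**The representation.** It follows that $\mathcal E(B_T)\to0$ and $F(\nu_{B_T})\to F_\star$. Lemma 1(c) gives $\|D_T\|\to0$ and $\|K_{B_T}-K_{\nu_{B_T}}\|_{L^2}\to0$. Every weak limit of $\nu_{B_T}$ minimizes $F$. Therefore $K_{\nu_{B_T}}\to K_\star$ and $\Lambda_T\to\Lambda_\star$.

Finally, suppose $\Lambda_\star\chi=0$ for a unit vector $\chi$, and let $v_0=[\chi,0,\dots,0]\in\mathbb B$. A minimizer $\nu$ is supported on $\{v:v^\top\chi=0\}$, where $\kappa_0(v_0,\cdot)=0$. Hence $V_\nu(v_0)\le\lambda/2-\mu<0$. Adding a small mass at $v_0$ would decrease $F$, a contradiction. So $\Lambda_\star\succ0$. ∎

## B Proofs of Propositions 1 and 2

**Proposition 1.** If $\rho\ge k$, take $\nu=\rho\,\delta_v$ with $v=\rho^{-1/2}[I_k,0]$. If $\rho=1$, take $\nu=\sum_i\delta_{\chi_i}$. In both cases $\nu(\mathbb B)=\max(k,\rho)$, and
$$1+K_\nu(x,x')=\sum_a\phi_a(z)\phi_a(z')$$
for an orthonormal basis $(\phi_a)$ of $\mathcal S$.

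With this kernel, the mean of (1) given $\tau$ is the projection of $f_\tau$ on $\mathcal S$. By Cauchy–Schwarz and hypercontractivity, its average variance is at most
$$\frac1m\sum_a\mathbb E[y^2\phi_a^2]\le3^p\|y\|_{L^4}^2\frac{\dim\mathcal S}m .$$
Theorem 1 gives $2\mathcal L(B_T)\le2F(\nu)+o_{\mathbb P}(1)$, which is the claim. ∎

**Proposition 2.** Here $\Sigma_\star=\sum_i\chi_i\chi_i^\top\succ0$, and $\mathbb E_\tau[f_\tau(x)f_\tau(x')]=K_{\rm teach}(x,x')$. Thus $\int Q\,d\nu=\langle K_\nu,K_{\rm teach}\rangle$.

Let $\varsigma=\sigma^2/m$. On polynomials of degree at most $p$, hypercontractivity gives
$$0\le\langle g,g\rangle_m-\varsigma\|g\|_{L^2}^2\le C_{r,p}\|g\|_{L^2}^2 .$$
Up to an additive constant, (3) therefore reads
$$F(\nu)=\frac1{2\varsigma}\|\varsigma K_\nu-K_{\rm teach}\|_{L^2}^2+\frac12\mathcal Q(K_\nu)+\frac\lambda2\nu(\mathbb B),\qquad 0\le\mathcal Q(K)\le C_{r,p}\|K\|_{L^2}^2 .$$
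Comparing a minimizer with $\varsigma^{-1}\sum_i\delta_{\chi_i}$ and multiplying by $2\varsigma$ gives
$$\|\varsigma K_\star-K_{\rm teach}\|_{L^2}^2\le C_{r,p}\,\varsigma^{-1}\|K_{\rm teach}\|_{L^2}^2+\lambda r .$$
The bound $\|K_{\rm teach}\|_{L^2}^2\le r^2p$ completes the proof. ∎
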